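# The Minimax Regret of Delayed, Censored and Biased Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback in advertising, recommendation and clinical trials arrives late, sometimes never, and at times that depend on the action and its outcome. In the biased dueling bandit of Yi, Kang and Li (2024), a pending comparison even looks like a lost one. Such mechanisms have mostly been analyzed one at a time. We determine the minimax regret for all of them at once, in every stochastic decision problem with finitely many actions and discrete feedback. With adversarial contexts and a worst-case class of $N$ hypotheses, the minimax regret over $T$ rounds is $\Gamma_{\lceil T/\log N\rceil}\log N$ up to polylogarithmic factors. Here $\Gamma$ is a one-round information ratio that measures information by the time needed to tell two models apart, waiting included. The lower bound requires no convexity, localization or regularity assumption. We evaluate $\Gamma$ for biased dueling bandits with Condorcet and Borda winners under every delay distribution, and for users who hesitate longer over close comparisons. For Condorcet winners, the rate is attained with no knowledge of the delay distribution.

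## 1 Introduction

A system that learns from its users rarely hears from them at once. A purchase may follow an advertisement by days, and a user who has declined looks the same as one who is still deciding. Yi et al. (2024) brought this difficulty to dueling bandits, where silence is recorded as a win for the second arm. They gave algorithms for a known delay distribution and for a known mean delay. They asked whether such knowledge is needed, whether their lower bound is tight, and what happens for other notions of winner. They also observed that close comparisons may take users longer.

Behind these questions lies a more general one. *Given a decision problem and a description of how its feedback is released over time, what is the optimal regret?* A common approach is to choose a waiting window, keep what arrives inside it, and pay for its length. This can lose a polynomial factor, because different hypotheses become distinguishable on different time scales.

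We answer the general question for learning with contexts. The answer rests on the *separation rate* of two models, which is the reciprocal of the time needed to distinguish them by repeating one randomized action. Our contributions are as follows.

- We formulate a model in which each action produces an arbitrary stream of feedback. It includes censored conversions, action- and outcome-dependent delays, lost feedback and intermediate signals. We define a one-round complexity $\Gamma_n$ for it.
- We present IDS-Delay, whose regret is $O(\Gamma_n\log N\log T)$ with $n=\lceil T/\log N\rceil$ for every class of $N$ hypotheses (Theorem 3). It uses no waiting window.
- We prove a lower bound that matches up to polylogarithmic factors for **every** decision problem and **every** feedback mechanism (Theorem 4). This is the main result.
- We compute the resulting rates for three biased dueling problems (Theorem 5), and remove all knowledge of the delay in the Condorcet case (Corollary 6).

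### 1.1 Related Work

Joulani et al. (2013) gave general reductions for delayed feedback. Later work treats censored conversions (Vernade et al., 2017, 2020), arm-dependent delays (Gael et al., 2020), reward-dependent delays (Lancewicki et al., 2021) and linear bandits (Schlisselberg et al., 2026). Yang et al. (2023) handle independent delays in problems that admit a good batched algorithm. For $K$-armed contextual bandits with $N$ hypotheses and a fixed delay $d$, the bound of Levy et al. (2025) is $O(\sqrt{KT\log N}+d\sqrt{T\log N})$.

Contextual dueling bandits are due to Dudík et al. (2015), and Saha and Krishnamurthy (2022) solved the realizable case without delay. Wang et al. (2026) and Oh (2026) study delayed versions with linear or neural utilities.

The closest general theory concerns immediate feedback. It consists of the information ratio and information-directed sampling (Russo and Van Roy, 2018), and the decision-estimation coefficient, or DEC (Foster et al., 2021, 2023; Chen et al., 2024). Our decision rule follows these works. The use of a tempered posterior (Zhang, 2006) as a randomized reference follows Chen et al. (2022).

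DEC lower bounds hold for each fixed class, but in general they miss the factor $\log N$ in the upper bounds. Ours recovers that factor by taking the worst class of a given size, as Agarwal et al. (2012) did for $K$-armed contextual bandits. We are not aware of such a bound for general problems even without delay. Hiding a change of model from the learner is a familiar device in nonstationary bandits (Garivier and Moulines, 2011).

### 1.2 Organization

Section 2 defines the problem. Section 3 presents the algorithm and both regret bounds. Section 4 treats biased dueling bandits, and Section 5 discusses limitations. The longer proofs are in the appendices.

## 2 Problem Setting

A *decision problem* consists of a finite action set $\mathcal A$, with $|\mathcal A|\ge2$, and a set $\mathcal M$ of models. A model $M$ gives each action $a$ a gap $g_M(a)\in[0,1]$ and a law for a *feedback stream* $(Z^1,Z^2,\dots)$ with entries in a countable set. The prefix $Y^h=(Z^1,\dots,Z^h)$ is what the player has seen $h$ rounds after playing $a$, and $Y^0$ is empty. We write $M^h(\cdot\mid a)$ for the law of $Y^h$. Nothing is assumed about the dependence within a stream.

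The player knows a class $\mathcal F$ of at most $N$ maps from contexts to $\mathcal M$, one of which, $f^*$, is true. Round $t=1,\dots,T$ proceeds as follows.

1. The record $O_t=(x_s,a_s,Y_s^{t-s})_{s<t}$ is public. An adversary uses it to choose a context $x_t$.
2. The player sees $x_t$ and draws $a_t$ from a distribution $p_t$ on $\mathcal A$.
3. A fresh stream is drawn for $a_t$ from the model $f^*(x_t)$.

The regret and the minimax regret are
$$
\mathcal R(T)=\sum_{t=1}^Tg_{f^*(x_t)}(a_t),\qquad
\mathcal R^*(T,N)=\sup_{|\mathcal F|\le N}\ \inf_{\text{player}}\ \sup_{f^*,\,\text{adversary}}\mathbb E[\mathcal R(T)].
$$
The first supremum also ranges over context sets. Adaptively chosen contexts are standard in realizable contextual bandits (Foster and Rakhlin, 2020).

In the **biased dueling bandit**, an action is an ordered pair $(i,j)\in[K]^2$. An outcome $X\sim\mathrm{Ber}(\mu_{ij})$ and an independent delay $D\in\{1,2,\dots,\infty\}$ are drawn, where $\mu_{ji}=1-\mu_{ij}$. The stream is $Z^h=X\,\mathbb I(D\le h)$.

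Throughout, $T\ge2$ and $N\ge3$, and $c,C,C_0$ are positive universal constants. We write $g_M(p)=\mathbb E_{a\sim p}\,g_M(a)$ and $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$.

## 3 Algorithm: Arbitrary Delay Mechanism

### 3.1 Model Estimation

For a distribution $p$ on $\mathcal A$, let
$$
H^2_{h,p}(M,M')=\mathbb E_{a\sim p}\,H^2\big(M^h(\cdot\mid a),M'^h(\cdot\mid a)\big).
$$
This is zero at $h=0$ and nondecreasing in $h$. Define the **separation rate**
$$
\rho_p(M,M')=\inf_{h\ge0}\Big\{H^2_{h,p}(M,M')+\frac1{h+1}\Big\}.\tag{1}
$$
Up to a factor of three, $1/\rho_p$ is the least $h$ with $hH^2_{h,p}\ge1$, that is, the least $h$ for which $h$ samples of age $h$ distinguish the models. If all feedback is released at age $d$, then $\rho_p=\min\{1/d,H^2_{d,p}\}$.

**Proposition 1.** *The rate $\rho_p$ is symmetric, lies in $[0,1]$, vanishes for equal models, and is concave and continuous in $p$. Moreover:*

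*(i) $\rho_p(M,M'')\le2\rho_p(M,M')+2\rho_p(M',M'')$;*

*(ii) $\rho_p\ge\min\{1/h,H^2_{h,p}\}$ for every $h\ge1$;*

*(iii) $\rho_p\le\frac1n+2\sum_{j=0}^{\lceil\log_2n\rceil}\min\{2^{-j},H^2_{2^j,p}\}$ for every $n\ge1$.*

*Proof.* The first claims follow from (1), which is an infimum of affine functions of $p$ with bounded coefficients. For (i), given an age for each term on the right, use the smaller one on the left and apply the triangle inequality for $H$. For (ii), an age $h'\ge h$ in (1) contributes at least $H^2_{h,p}$, and an age $h'<h$ contributes at least $1/h$.

For (iii), let $j$ be the first index in the sum with $H^2_{2^j,p}\ge2^{-j}$. Use age $0$ in (1) if $j=0$, and age $2^{j-1}$ if $j\ge1$. If there is no such index, use age $2^{\lceil\log_2n\rceil}$. ∎

Our estimator is the square-root posterior of everything that is currently visible:
$$
\nu_t(f)\ \propto\ \prod_{s<t}\sqrt{f(x_s)^{t-s}\big(Y_s^{t-s}\mid a_s\big)}.\tag{2}
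$$
Silence enters through its likelihood, so no separate bias correction is needed. This one estimator is accurate at all time scales simultaneously.

**Lemma 2.** *For every player and every integer $h\ge1$,*
$$
\mathbb E\sum_{t=1}^T\sum_{f\in\mathcal F}\nu_t(f)\min\Big\{\frac1h,\ H^2_{h,p_t}\big(f^*(x_t),f(x_t)\big)\Big\}\le20\log N.
$$

The proof, in Appendix A, compares $\nu_t$ with the posterior of an observer who sees the first $h$ entries of each stream immediately.

### 3.2 Algorithm

IDS-Delay minimizes the worst-case ratio of regret to separation rate.

> **Algorithm 1: IDS-Delay**
>
> **Input:** a class $\mathcal F$ and an integer $n\ge1$.
>
> For $t=1,\dots,T$:
>
> 1. Compute $\nu_t$ by (2) and observe $x_t$.
> 2. Choose
> $$p_t\in\arg\min_p\ \max_{f\in\mathcal F}\ \frac{g_{f(x_t)}(p)}{\frac1n+\sum_{f'}\nu_t(f')\,\rho_p\big(f(x_t),f'(x_t)\big)}.$$
> 3. Play $a_t\sim p_t$.

### 3.3 Regret Analysis

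Define the **delayed information ratio** of $\mathcal M$ by
$$
\Gamma_n=\sup_\pi\ \min_p\ \frac{\mathbb E_{M\sim\pi}\,g_M(p)}{\frac1n+\mathbb E_{M,M'\sim\pi}\,\rho_p(M,M')}.\tag{3}
$$
Here $\pi$ ranges over finitely supported distributions on $\mathcal M$, and $M,M'$ are independent. The definition involves no contexts and no sequential interaction. Note that $\Gamma_n\le n$.

**Theorem 3.** *For every decision problem, class $\mathcal F$, adversary and $n\ge1$, IDS-Delay satisfies*
$$
\mathbb E[\mathcal R(T)]\le\Gamma_n\Big(\frac{8T}n+160\big(\lceil\log_2n\rceil+1\big)\log N\Big).
$$

**Theorem 4.** *Let $\Lambda=\log\big(T\log(2|\mathcal A|)\big)$ and $n=\lceil T/\log N\rceil$, and suppose $C_0\Lambda\le\log N\le T$. Then for every decision problem,*
$$
\frac{c}{\Lambda^3}\,\Gamma_n\log N-1\ \le\ \mathcal R^*(T,N)\ \le\ C\,\Gamma_n\log N\log T.
$$

The upper bound is Theorem 3, proved in Appendix A. The lower bound is proved in Appendix B.

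The difficulty in the lower bound is to keep the player facing a hard prior $\pi$. If one model is drawn and held fixed, the player can rule out the parts of $\pi$ that are quick to test. If models are redrawn often, their late feedback reveals too much about $f^*$. We therefore maintain, for each model, one hypothesis under which the environment has switched to it. That hypothesis is replaced only when the visible data make it implausible. The separation rate controls the number of replacements, and by (3) the player pays for separation with regret.

**Remark 1.** Without delay, $\Gamma_n$ is, up to constants, the least $\gamma$ at which the Bayesian form of the DEC is at most $\gamma/n$. Theorem 4 then shows that the familiar bound $\min_\gamma\{T\,\mathrm{dec}_\gamma+\gamma\log N\}$ is tight up to polylogarithmic factors, for every $\mathcal M$, as a guarantee over classes of size $N$.

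## 4 Application: Biased Dueling Bandits

If a Condorcet winner $w$ exists, the gap of $(i,j)$ is $(\mu_{wi}+\mu_{wj}-1)/2$, as in Yi et al. (2024). The Borda gap is $\max_kB_k-(B_i+B_j)/2$, where $B_i=\frac1K\sum_j\mu_{ij}$. We consider three problems.

- **Condorcet.** The models are all preference matrices with a Condorcet winner. Delays follow one law, with $\tau_h=\mathbb P(D\le h)$.
- **Hesitant users.** A model specifies a matrix with a Condorcet winner and a delay law for each unordered pair. For a fixed $\alpha\ge1$, the only restriction is that $\mathbb P(D\le h)\ge\frac12$ whenever $h\ge|\mu_{ij}-\frac12|^{-\alpha}$.
- **Borda.** The models are all preference matrices on $K\ge4$ arms, with Borda gaps and one delay law $\tau$.

**Theorem 5.** *The ratio $\Gamma_n$ equals the middle column below up to universal constants. Hence, under the conditions and up to the factors of Theorem 4, the minimax regret is the last column, where $L=\log N$.*

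| Problem | $\Gamma_n$ | Minimax regret |
|---|---|---|
| Condorcet | $\min\{n,\ \min_{d\ge1}(d+\sqrt{Kn/\tau_d})\}$ | $\min\{T,\ \min_{d\ge1}(dL+\sqrt{KTL/\tau_d})\}$ |
| Hesitant users | $\min\{n,\ \sqrt{Kn}+n^{1-1/\alpha}\}$ | $\min\{T,\ \sqrt{KTL}+T^{1-1/\alpha}L^{1/\alpha}\}$ |
| Borda | $\max_{1\le h\le n}\min\{h,(Knh/\tau_h)^{1/3}\}$ | $\max_{1\le h\le n}\min\{hL,(KThL^2/\tau_h)^{1/3}\}$ |

The lower bound in the first row holds even when $\tau$ is known. The next result attains it without that knowledge.

**Corollary 6.** *In the Condorcet problem, there is an algorithm that is given only $T$ and a class of $N$ maps from contexts to preference matrices, and that satisfies, for every delay law,*
$$
\mathbb E[\mathcal R(T)]\le C\log T\cdot\min_{d\ge1}\Big(dL'+\sqrt{KTL'/\tau_d}\Big),\qquad L'=\log N+\log^2T.
$$

Both results are proved in Appendix C.

**Remark 2.** Hesitation leaves the no-delay rate $\sqrt{KTL}$ unchanged exactly when $\alpha\le2$. To achieve this, the player must use several time scales. A player who reads each duel once, at a fixed age $d$, faces a problem with $\Gamma_n\ge cn^{\alpha/(\alpha+1)}$ for every $d$ (Appendix C.3). At $\alpha=2$, that player's regret grows as $T^{2/3}$, against the optimal $\sqrt T$.

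## 5 Discussion

Replacing Hellinger distance by the separation rate gives the minimax regret for arbitrary delayed, censored and biased feedback. A new feedback mechanism or notion of winner can therefore be analyzed by evaluating (3).

The characterization has three limits. First, the lower bound concerns the worst class of size $N$, with $N$ at least polynomial in $T$, and it uses adaptive contexts. A particular class can be easier, and we do not claim sharp dependence on $K$ for context-free dueling bandits. Second, the class must describe the timing of feedback as well as its content, although in Corollary 6 this adds only $O(\log^2T)$ to $\log N$. Third, IDS-Delay enumerates the class, and we make no computational or empirical claims for it. The corresponding characterization for oblivious contexts is a natural next question.

## Appendix A Regret Analysis of IDS-Delay

### A.1 Proof of Lemma 2

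**A product formula.** Fix the random seeds of the player and the adversary, so that $(x_t,a_t)$ is a function of $O_t$. A *profile* is a vector $b=(b_1,\dots,b_T)$ of nonnegative integers, and its data are $Y^b=(Y_s^{b_s})_{s\le T}$. Call $b$ *closed* if $b_t\ge1$ implies $b_s\ge t-s$ for all $s<t$.

For a closed profile and any $t$ with $b_t\ge1$, the data of earlier rounds determine $(x_t,a_t)$. Conditioning on the rounds in order gives
$$
P_f(Y^b=y)=\prod_{s:\,b_s\ge1}f(x_s)^{b_s}(y_s\mid a_s).\tag{4}
$$
Here $P_f$ is the law when $f$ is true and the player and adversary follow the same rules.

**A potential.** For closed $b$, let $w_b(f)=\sqrt{P_f(Y^b)/P_{f^*}(Y^b)}$, and let $\nu^b$ be the normalization of $w_b$. Define
$$
\Psi(b)=\mathbb E\log\sum_fw_b(f),
$$
where the expectation is under $f^*$ and also averages over the seeds. Since $w_b(f^*)=1$, we have $\Psi\ge0$. Also $\Psi(0)\le\log N$.

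Let $b\le b'$ be closed. For $f$ with $w_b(f)>0$, put $\lambda_f=w_{b'}(f)/w_b(f)$. Let $\eta_f$ be the squared Hellinger distance between the conditional laws of $Y^{b'}$ given $Y^b$ under $f$ and under $f^*$. Given $Y^b$ and the seeds,
$$
\mathbb E\lambda_f=1-\eta_f/2,\qquad \mathbb E(\lambda_f-1)^2\le\eta_f.
$$
Using $-\log z\ge1-z$,
$$
\Psi(b)-\Psi(b')=-\mathbb E\log\sum_f\nu^b(f)\lambda_f\ \ge\ \frac12\,\mathbb E\sum_f\nu^b(f)\eta_f.\tag{5}
$$
In particular, $\Psi$ is nonincreasing on closed profiles.

For a unit vector $u$ and $v\ne0$, we have $\big\|u-v/\|v\|\big\|\le2\|u-v\|$. Take $u=\sqrt{\nu^b}$ and $v=\sqrt{\nu^b\lambda}$, and use $|\sqrt\lambda-1|\le|\lambda-1|$. Together with (5), this gives
$$
\mathbb E\,H^2(\nu^b,\nu^{b'})\le4\,\mathbb E\sum_f\nu^b(f)(\lambda_f-1)^2\le8\big(\Psi(b)-\Psi(b')\big).\tag{6}
$$

**Three profiles.** Define the following closed profiles.

- $b^t_s=(t-s)_+$ describes what is visible in round $t$, so $\nu^{b^t}=\nu_t$. We also use it for $t>T$.
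- $\tilde b^t_s=\max\{t-s,h\}$ for $s<t$, and $\tilde b^t_s=0$ for $s\ge t$. Write $\tilde\nu_t=\nu^{\tilde b^t}$.
- $\hat b^t$ is $\tilde b^t$ with coordinate $t$ raised to $h$.

They satisfy $b^t\le\tilde b^t\le b^{t+h}$ and $\tilde b^t\le\hat b^t\le\tilde b^{t+1}$. Let $\varphi_t(f)\in[0,1/h]$ be the minimum that appears in the lemma.

Apply (5) to $\tilde b^t\le\hat b^t$. Here $\eta_f$ is the squared Hellinger distance between $f(x_t)^h(\cdot\mid a_t)$ and $f^*(x_t)^h(\cdot\mid a_t)$. The seed used to draw $a_t$ is independent of $(\tilde\nu_t,x_t,p_t)$, and averaging over it turns $\eta_f$ into $H^2_{h,p_t}$. Telescoping gives
$$
\mathbb E\sum_t\sum_f\tilde\nu_t(f)\varphi_t(f)\le2\log N.
$$
By (6) and monotonicity,
$$
\mathbb E\sum_tH^2(\nu_t,\tilde\nu_t)\le8\sum_{t=1}^T\big(\Psi(b^t)-\Psi(b^{t+h})\big)\le8h\log N.
$$
Finally, $\nu_t\le2\tilde\nu_t+2(\sqrt{\nu_t}-\sqrt{\tilde\nu_t})^2$ pointwise. Multiplying by $\varphi_t\le1/h$ and summing gives $4\log N+16\log N$. ∎

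### A.2 Proof of Theorem 3

Fix $t$, and let $\nu$ be the law of $f(x_t)$ for $f\sim\nu_t$. Let $\pi$ be any distribution on the finite set $\{f(x_t):f\in\mathcal F\}$. Proposition 1(i) gives $\mathbb E_{\pi\otimes\pi}\rho_p\le4\,\mathbb E_{\pi\otimes\nu}\rho_p$. By (3), some $p$ therefore satisfies
$$
\mathbb E_{M\sim\pi}\Big[g_M(p)-4\Gamma_n\Big(\frac1n+\mathbb E_{M'\sim\nu}\,\rho_p(M,M')\Big)\Big]\le0.
$$
The left side is linear in $\pi$, and convex and continuous in $p$. By the minimax theorem, one $p$ works for every $\pi$. So the ratio minimized by IDS-Delay is at most $4\Gamma_n$, and
$$
g_{f^*(x_t)}(p_t)\le4\Gamma_n\Big(\frac1n+\sum_f\nu_t(f)\,\rho_{p_t}\big(f^*(x_t),f(x_t)\big)\Big).
$$
Sum over $t$, apply Proposition 1(iii), and use Lemma 2 for each $h=2^j$. ∎

## Appendix B Lower Bound on the Regret

Let $\ell=\lceil\log_2T\rceil+1$. For actions $a_1,\dots,a_k$ with empirical distribution $\hat p_k$, define
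$$
W_k(M,M')=k\,\rho_{\hat p_k}(M,M')=\inf_{h\ge0}\Big\{\sum_{t\le k}H^2\big(M^h(\cdot\mid a_t),M'^h(\cdot\mid a_t)\big)+\frac k{h+1}\Big\},
$$
with $W_0=0$. It is nondecreasing in $k$.

### B.1 How often a model can be rejected

**Lemma 7.** *Let a deterministic player interact with a fixed model $M$. For another model $M'$, let*
$$
L_{s,t}=\prod_{s\le r<t}\frac{M'^{\,t-r}(Y_r^{t-r}\mid a_r)}{M^{t-r}(Y_r^{t-r}\mid a_r)}.
$$
*Let $1=s_0\le s_1\le s_2\le\dots\le\sigma\le T$ be stopping times for the records $(O_t)$, and put $w=\mathbb E\,W_{\sigma-1}(M,M')$. Then*
$$
\mathbb E\,\#\{k\ge1:L_{s_{k-1},s_k}\le\tfrac12\}\le3200\,\ell\,(w+\sqrt w).
$$

*Proof.* Empty intervals $[s_{k-1},s_k)$ have likelihood ratio $1$ and are not counted. Fix $h\in\{1,2,4,\dots,2^{\ell-1}\}$. It suffices to bound by $3200(w+\sqrt w)$ the expected number of counted intervals with length in $(h/2,h]$.

Write $W=W_{\sigma-1}(M,M')$, $\eta_t=H^2(M^h(\cdot\mid a_t),M'^h(\cdot\mid a_t))$ and $A_t=\sum_{r\le t}\eta_r$. By Proposition 1(ii),
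$$
\min\{A_{\sigma-1},(\sigma-1)/h\}\le W.\tag{7}
$$
Fix $v>0$. Call a round $t<\sigma$ *light* if $A_t\le v+t/h$, and *heavy* otherwise.

**Intervals containing a heavy round.** Let $t^*$ be the last heavy round. Then $t^*/h\le W$ by (7). At most $2t^*/h+1$ disjoint intervals of length greater than $h/2$ begin by time $t^*$. If there is one such interval, then $\sigma-1>h/2$ and $A_{\sigma-1}>v$, so $W\ge\min\{v,\frac12\}$. The number of these intervals is therefore at most $4W+W/v$.

**Intervals of light rounds.** Let $B_k$ be the event that interval $k$ has length at most $h$, contains only light rounds, and has $L_{s_{k-1},s_k}\le\frac12$. Define
$$
\xi_t=\sqrt{\frac{M'^h(Y_t^h\mid a_t)}{M^h(Y_t^h\mid a_t)}}-1,\qquad R_k=\prod_{s_{k-1}\le t<s_k}(1+\xi_t)^2.
$$
By (4), given $O_t$, the unseen parts of earlier streams are independent and have their conditional laws under $M$. Hence, whenever $t-s\le h$,
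$$
\mathbb E\Big[\prod_{s\le r<t}(1+\xi_r)^2\ \Big|\ O_t\Big]\le L_{s,t}.
$$
The event $B_k\cap\{s_{k-1}=s,\,s_k=t\}$ is determined by $O_t$. Summing over $s$ and $t$ gives $\mathbb E[R_k\mathbb I_{B_k}]\le\mathbb P(B_k)/2$. By Markov's inequality,
$$
\mathbb P(B_k)\le3\,\mathbb P\big(B_k\cap\{R_k<\tfrac34\}\big).
$$
If $R_k<\frac34$, then $\sum\log(1+\xi_t)<-\frac18$, where sums run over interval $k$. Since $\log(1+z)\ge z-z^2$ for $z\ge-\frac12$, one of the following must hold:
$$
\sum\xi_t^2>\tfrac1{16},\qquad \sum\eta_t>\tfrac1{16},\qquad \sum(\xi_t+\eta_t/2)<-\tfrac1{32}.
$$
Let $I_t^k$ indicate that $t$ is a light round of interval $k$, and put $e_k=\mathbb E\sum_tI_t^k\eta_t$. The complete streams of rounds before $t$ determine $I_t^k$ and $\eta_t$. Given those streams, $\xi_t$ has mean $-\eta_t/2$ and second moment at most $\eta_t$.

On $B_k$, the three sums equal the corresponding sums weighted by $I_t^k$. Apply Markov's inequality to the first two and Chebyshev's inequality to the third, which is a martingale sum. This gives
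$$
\mathbb P(B_k)\le3(16+16+1024)\,e_k=3168\,e_k.
$$
At the last light round $t$, (7) gives $A_t\le v+W$. Therefore $\sum_ke_k\le v+w$.

The two kinds of interval together contribute at most $4w+w/v+3168(v+w)$. Take $v=\sqrt w$, or let $v\downarrow0$ if $w=0$. ∎

### B.2 Proof of Theorem 4

Only the lower bound remains. It is trivial if $\Gamma_n<1/T$, so assume $\Gamma_n\ge1/T$ and put $\gamma=\Gamma_n/4$.

**Step 1: a hard prior with small support.** By (3), there is a prior $\pi$ such that, for every $p$,
$$
\mathbb E_\pi\,g_M(p)\ge2\gamma\Big(\frac1n+\mathbb E_{\pi\otimes\pi}\rho_p\Big).
$$
Draw $M_1,\dots,M_m$ independently from $\pi$, with $m=\lceil20T^5\log(2|\mathcal A|)\rceil$. For fixed $p$, consider
$$
\frac1m\sum_ig_{M_i}(p)-\frac\gamma{m^2}\sum_{i,j}\rho_p(M_i,M_j)-\frac\gamma n.
$$
Its mean is at least $\gamma/n$, and changing one $M_i$ changes it by at most $(1+2\gamma)/m$. Also $n(1+2\gamma)/\gamma\le6T^2$. By McDiarmid's bounded-differences inequality, it is negative with probability at most
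$$
\exp\Big(-\frac{2m\gamma^2}{n^2(1+2\gamma)^2}\Big)\le\exp\Big(-\frac m{18T^4}\Big)<(2|\mathcal A|)^{-T}.
$$
There are at most $(2|\mathcal A|)^T$ action sequences of length at most $T$. We may therefore fix $M_1,\dots,M_m$ so that every such sequence $a_1,\dots,a_k$ satisfies
$$
\sum_{t\le k}\bar g(a_t)\ \ge\ \gamma\Big(\frac kn+\frac1m\sum_iV_k(i)\Big),\tag{8}
$$
where $\bar g=\frac1m\sum_ig_{M_i}$ and $V_k(i)=\frac1m\sum_jW_k(M_i,M_j)$.

**Step 2: the class.** Use $S=\lfloor\log N/\log(2m^2)\rfloor$ consecutive blocks of $n$ rounds. They fit in the horizon because $n\le2T/\log N$. For a suitable $C_0$, we have $S\ge c\log N/\Lambda$. Any remaining rounds use the model $M_1$.

Within a block, number the rounds $1,\dots,n$, and let $O_t$ now denote the record of that block's actions and feedback only. For $j\in[m]$ and $s\le t$, define
$$
P_{j,s}(O_t)=\frac1m\sum_{i=1}^m\ \prod_{r<s}M_i^{t-r}(Y_r^{t-r}\mid a_r)\prod_{s\le r<t}M_j^{t-r}(Y_r^{t-r}\mid a_r).
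$$
This is the likelihood of starting from a uniformly random model and switching to $M_j$ in round $s$. Let $P_0(O_t)=P_{j,t}(O_t)$ be the likelihood with no switch, which does not depend on $j$.

Each $j$ has a *start time* $s(j)$, computed from the record as follows.

- In round $1$, every $j$ is started, with $s(j)=1$.
- At the beginning of each later round $t$, every $j$ with $P_{j,s(j)}(O_t)<P_0(O_t)/4$ is *restarted*, with $s(j)=t$.

Number all starts and restarts consecutively, breaking ties by $j$. After the restarts of round $t$,
$$
P_{j,s(j)}(O_t)\ge P_0(O_t)/4\qquad\text{for every }j.\tag{9}
$$

A hypothesis specifies a pair $(i,u)\in[m]\times[2m]$ for each block. It uses $M_i$ until start or restart number $u$ occurs. If that event concerns $j$ and occurs in round $s$, it uses $M_j$ from round $s$ to the end of the block.

The context is the block number together with $O_t$. Each hypothesis is thus a fixed map from contexts to models, and there are at most $(2m^2)^S\le N$ hypotheses. The class does not depend on the player.

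**Step 3: the regret in one block.** Draw the pairs of all blocks independently and uniformly. Fix a block, and condition on the player's seed and on the pairs and complete streams of earlier blocks. Then $a_t$ is a deterministic function of $O_t$.

Let $\mathbb P_i$ be the law of this player's interaction with the fixed model $M_i$. Let $\mathbb P_0$ be the law obtained by drawing $I$ uniformly from $[m]$ and following $\mathbb P_I$.

Call $O_t$ *good* if at most $m$ restarts have occurred through round $t$. For a good record, the most recent starts or restarts of the indices $j$ have distinct numbers $u(j)\le2m$. Given $u=u(j)$, the record has probability $P_{j,s(j)}(O_t)$ by (4), and the current model is $M_j$. By (9), the expected regret in round $t$ is at least
$$
\sum_{O_t\text{ good}}\ \sum_{j=1}^m\frac1{2m}\cdot\frac{P_0(O_t)}4\,g_{M_j}(a_t)=\frac18\,\mathbb E_0\big[\mathbb I(O_t\text{ is good})\,\bar g(a_t)\big].\tag{10}
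$$

Put $\beta=c_1/\ell^2$ and $v=32\beta$. Choose the universal constant $c_1\le1$ small enough that
$$
\kappa:=3200\,\ell\,(v+\sqrt v)\le\tfrac1{16}.
$$
Let $\sigma$ be the first $t$ with $\sum_{r\le t}\bar g(a_r)\ge\beta\gamma$. It is a stopping time. By (8), on every path,
$$
\sigma\le n,\qquad \frac1m\sum_iV_{\sigma-1}(i)\le\beta.\tag{11}
$$
Steps 4 and 5 show that $O_\sigma$ is good with $\mathbb P_0$-probability at least $\frac12$.

**Step 4: the initial model is rarely isolated.** Let $\sigma_i$ be the minimum of $\sigma$ and the first $t$ with $V_t(i)>v$. Then $V_{\sigma_i-1}(i)\le v$. Write $L^{ij}$ for the likelihood ratio of Lemma 7 with $M=M_i$ and $M'=M_j$. By concavity of $w+\sqrt w$, the bound of that lemma with final time $\sigma_i$, averaged over $j$, is at most $\kappa$.

The event $E_i=\{\sigma_i<\sigma\}$ is determined by $O_{\sigma_i}$. A change of measure gives, for every $j$,
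$$
\mathbb P_i(E_i)\le\mathbb P_i\big(L^{ij}_{1,\sigma_i}\le\tfrac12\big)+2\,\mathbb P_j(E_i).
$$
On $E_i$ we have $V_{\sigma-1}(i)>v$. By (11), on any path this holds for at most a fraction $\beta/v=1/32$ of the indices $i$. Average over $i$ and $j$, and apply Lemma 7 with a single interval, to obtain
$$
\mathbb P_0(\sigma_I<\sigma)\le\kappa+\tfrac1{16}.\tag{12}
$$

**Step 5: restarts are rare.** Suppose $j$ is restarted in round $t$, and its previous start time was $s$. Then
$$
\mathbb E_0\big[L^{Ij}_{s,t}\mid O_t\big]\le\frac{P_{j,s}(O_t)}{P_0(O_t)}<\frac14.
$$
Call this restart *confirmed* if $L^{Ij}_{s,t}\le\frac12$. Given $O_t$, it is confirmed with probability at least $\frac12$.

Consider the restarts through round $\sigma$, keeping only the first $m$ if there are more. Let $U$ be their number, and let $U'$ be the number of them that are confirmed. Whether a restart in round $t$ is kept is determined by $O_t$, so $\mathbb E_0U\le2\,\mathbb E_0U'$.

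For each $i$ and $j$, apply Lemma 7 to the successive restart times of $j$, truncated at $\sigma_i$. Summing over $j$ and averaging over $i$ shows that the expected number of confirmed restarts through round $\sigma_I$ is at most $m\kappa$. Together with (12),
$$
\mathbb E_0U'\le m\kappa+m\,\mathbb P_0(\sigma_I<\sigma)\le m\big(2\kappa+\tfrac1{16}\big).
$$
Hence $\mathbb P_0(U=m)\le4\kappa+\frac18<\frac12$. When $U<m$, all of $O_1,\dots,O_\sigma$ are good.

**Conclusion.** Summing (10) over $t$, each block has expected regret at least $\frac18\cdot\frac12\cdot\beta\gamma$. The regret averaged over hypotheses is therefore at least
$$
\frac{S\beta\gamma}{16}\ge\frac{c\,\Gamma_n\log N}{\Lambda^3},
$$
and some hypothesis attains this bound. ∎

## Appendix C Regret Analysis of Biased Dueling Bandits

### C.1 Common tools

Fix a finitely supported prior $\pi$. To prove $\Gamma_n\le\gamma$, it suffices to find $p$ such that every model $M$ satisfies
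$$
g_M(p)\le\gamma\Big(\frac1n+\bar\rho\Big),\qquad\text{where }\ \bar\rho=\mathbb E_{M'\sim\pi}\,\rho_p(M,M').
$$
Our distributions $p$ give equal mass to $(i,j)$ and $(j,i)$. Primes denote the parameters of $M'$, and $\tau_h$ may depend on the unordered pair.

**The two orders cancel the bias.** For such $p$,
$$
2H^2_{h,p}(M,M')\ge\mathbb E_p\max\Big\{\max(\tau_h,\tau'_h)(\mu_{ij}-\mu'_{ij})^2,\ \big(\sqrt{\tau_h}-\sqrt{\tau'_h}\big)^2\Big\}.\tag{13}
$$
To see this, write $\mu_{ij}=\sin^2\phi$ and $\mu'_{ij}=\sin^2\phi'$. Apply data processing to the event $Z^h=1$ for both orders. The two squared Hellinger distances sum to at least the squared distance between $\sqrt{\tau_h}(\sin\phi,\cos\phi)$ and $\sqrt{\tau'_h}(\sin\phi',\cos\phi')$.

That squared distance is at least $(\sqrt{\tau_h}-\sqrt{\tau'_h})^2$, and also at least $\max(\tau_h,\tau_h')\sin^2(\phi-\phi')$. Since $|\mu_{ij}-\mu'_{ij}|\le|\sin(\phi-\phi')|$, (13) follows.

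**Medians.** Let $\bar\mu$ be an entrywise median under $\pi$, chosen so that $\bar\mu_{ji}=1-\bar\mu_{ij}$. Given $M$ and $p$, let $G$ be the set of $M'$ in the support of $\pi$ with $\rho_p(M,M')\le4\bar\rho$. Then $\pi(G)\ge\frac34$. By Proposition 1(ii),
$$
H^2_{h,p}(M,M')\le4\bar\rho\qquad\text{for all }M'\in G,\text{ provided }4\bar\rho<1/h.\tag{14}
$$
For each pair, the models in $G$ with $|\mu_{ij}-\mu'_{ij}|\ge|\mu_{ij}-\bar\mu_{ij}|$ have mass at least $\frac14$. Thus, for $s\ge0$,
$$
\mathbb E_p(|\mu_{ij}-\bar\mu_{ij}|-s)_+^2\le4\max_{M'\in G}\mathbb E_p(|\mu_{ij}-\mu'_{ij}|-s)_+^2.\tag{15}
$$

**Exploration.** The following rule is a form of the one in Saha and Krishnamurthy (2022). For $\lambda>0$, apply Brouwer's theorem on the simplex to the continuous map
$$
q\mapsto\arg\max_u\Big\{\sum_{i,j}u_iq_j(\bar\mu_{ij}-\tfrac12)+\lambda\sum_i\log u_i\Big\}.
$$
At a fixed point $q$, the quantity $\sum_jq_j(\bar\mu_{ij}-\frac12)+\lambda/q_i$ does not depend on $i$. Averaging it under $q$ shows that it equals $\lambda K$.

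Take $p=q\otimes q$. Let $M$ have Condorcet winner $w$, and put $z=\sum_jq_j(|\mu_{wj}-\bar\mu_{wj}|-s)_+$. Then $g_M(p)\le\lambda K+s+z-\lambda/q_w$, and $z-\lambda/q_w\le q_wz^2/(4\lambda)$. By Jensen's inequality and (15), for every $s\ge0$,
$$
g_M(p)\le\lambda K+s+\frac1\lambda\max_{M'\in G}\mathbb E_p(|\mu_{ij}-\mu'_{ij}|-s)_+^2.\tag{16}
$$

### C.2 Condorcet winners and Corollary 6

Let $r(\tau)$ be the least integer $d\ge1$ such that $d^2\tau_d\ge Kn$ or $d=n$. The first entry for $\Gamma_n$ in Theorem 5 lies between $r(\tau)$ and $2r(\tau)$.

**Upper bound.** We allow different models to have different delay laws, each common to all pairs. Let $\bar r$ be a median of $r(\tau')$ under $\pi$, and use (16) with $\lambda=\bar r/(Kn)$. We claim that every $M$, with $r=r(\tau)$, satisfies
$$
g_M(p)\le16\,r\Big(\frac1n+\bar\rho\Big).\tag{17}
$$
This is trivial if $r=n$ or $\bar\rho\ge1/(16r)$. Otherwise $\tau_r\ge Kn/r^2$. By (13) and (14), for $M'\in G$ and $h\le r$,
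$$
\big(\sqrt{\tau_h}-\sqrt{\tau'_h}\big)^2\le8\bar\rho<\frac1{2r}\le\frac{Kn}{4r^2}.
$$
Write $r'=r(\tau')$. Taking $h=r$ gives $\tau'_r\ge Kn/(4r^2)$, so $r'\le2r$. If $r'<r$, taking $h=r'$ gives $\tau_{r'}\ge Kn/(4r'^2)$, so $r\le2r'$. Since $\pi(G)\ge\frac34$, it follows that $\bar r\in[r/2,2r]$.

Again by (13) and (14), $\mathbb E_p(\mu_{ij}-\mu'_{ij})^2\le8\bar\rho r^2/(Kn)$ on $G$. Now (16) with $s=0$ gives $g_M(p)\le\bar r/n+8\bar\rho r^2/\bar r$, which implies (17). For a fixed delay law, we obtain $\Gamma_n\le16r$.

**Lower bound.** In $M_1$, let arm $1$ beat every other arm with probability $\frac34$, and let all other pairs tie. For $w\ge2$, obtain $M_w$ from $M_1$ by making arm $w$ beat every other arm with probability $\frac34$. Give $M_1$ mass $1-\epsilon$, and spread $\epsilon=r/(2n)$ uniformly over the other models.

For any $p$, let $z$ be the probability of a pair other than $(1,1)$. Then
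$$
\mathbb E\,g_M(p)\ge\frac z{16}+\frac{\epsilon(1-z)}4\ge\frac{z+r/n}{32}.
$$
The models $M_1$ and $M_w$ differ only on pairs containing $w$. On those pairs their squared Hellinger distance at age $r-1$ is at most $2\tau_{r-1}$, and $\tau_{r-1}\le4Kn/r^2$. Using this age in (1), the average of $\rho_p(M_1,M_w)$ over $w$ is at most $32nz/r^2+1/r$. Proposition 1(i) gives
$$
\mathbb E_{\pi\otimes\pi}\rho_p\le4\epsilon\Big(\frac{32nz}{r^2}+\frac1r\Big)=\frac{64z}r+\frac2n.
$$
Hence $\Gamma_n\ge r/2048$.

**Proof of Corollary 6.** The player postpones each observed conversion until its age is a power of two. Round $\tau_1,\tau_2,\tau_4,\dots,\tau_{2^{\ell-1}}$ up to multiples of $T^{-3}$, and let $\tau'$ be the resulting step function. A postponed delay and a delay with law $\tau'$ can be coupled to agree through age $T$, except with probability $\ell T^{-3}$. Replacing one by the other changes the expected regret by at most $1$.

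There are at most $(T^3+1)^\ell$ rounded laws, and $\tau'_{2d}\ge\tau_d$ for $d\le T$. Run IDS-Delay on all pairs of a preference map and a rounded law, with gaps $g_M/r(\tau')$ and $n=\lceil T/L'\rceil$. The logarithm of the class size is $O(L')$, and (17) shows that this rescaled problem has $\Gamma_n\le16$.

By Theorem 3, the original regret is at most $C\,r(\tau')L'\log T$. For $d\le T$ we have $r(\tau')\le2d+\sqrt{Kn/\tau_d}$, which proves the claim when $L'\le T$. If $d>T$ or $L'>T$, the claim follows from $\mathcal R(T)\le T$. ∎

### C.3 Hesitant users

**Upper bound.** Use (16) with $\lambda=1/\sqrt{Kn}$, and put $y=\bar\rho+1/n$. If $y\ge\frac18$, then $g_M(p)\le8y$. Otherwise take $h=\lfloor1/(8y)\rfloor\ge1/(16y)$ and $s=2h^{-1/\alpha}$.

If $|\mu_{ij}-\mu'_{ij}|>s$, one of the two probabilities is farther than $h^{-1/\alpha}$ from $\frac12$. So $\max(\tau_h,\tau'_h)\ge\frac12$ for that pair. By (13) and (14), the maximum in (16) is at most $16\bar\rho$. Since $y\ge1/n$,
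$$
g_M(p)\le\sqrt{K/n}+2(16y)^{1/\alpha}+16\sqrt{Kn}\,y\le\big(17\sqrt{Kn}+32n^{1-1/\alpha}\big)\,y.
$$
Recall also that $\Gamma_n\le n$.

**Lower bound.** The problem contains the Condorcet problem without delay, so $\Gamma_n\ge c\min\{n,\sqrt{Kn}\}$.

Next take the uniform prior on two models. In the first, arm $1$ beats all other arms with probability $\frac12+\Delta$, and in the second, arm $2$ does. All other pairs tie. Every $p$ has average gap at least $\Delta/2$. With $\Delta=n^{-1/\alpha}/2$, all delays may equal $n$, which gives $\rho_p\le1/n$. Thus $\Gamma_n\ge n^{1-1/\alpha}/8$.

**Proof of Remark 2.** Suppose that nothing is read except at age $d$, and use the same two models. With $\Delta=(d+1)^{-1/\alpha}/2$ and all delays equal to $d+1$, we have $\rho_p=0$, so $\Gamma_n\ge n(d+1)^{-1/\alpha}/4$. With $\Delta=\frac14$ and all delays equal to $1$, we have $\rho_p\le1/d$, so $\Gamma_n\ge\min\{n,d\}/16$. The larger of these bounds is at least $cn^{\alpha/(\alpha+1)}$. ∎

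### C.4 Borda winners

Let $r=\max_{1\le h\le n}\min\{h,(Knh/\tau_h)^{1/3}\}$, so that $1\le r\le n$.

**Upper bound.** Let $\hat\imath$ maximize the Borda score $\bar B_i$ of $\bar\mu$. Let $p$ play a uniformly random ordered pair with probability $r/n$, and $(\hat\imath,\hat\imath)$ otherwise. Define $y$ and $h$ as in C.3. If $y\ge\frac18$ or $h\le r$, then $g_M(p)\le1\le16ry$.

Otherwise $r<h\le n$, so $Knh/\tau_h\le r^3$. By (13)–(15),
$$
\mathbb E_p(\mu_{ij}-\bar\mu_{ij})^2\le\frac{32\bar\rho}{\tau_h}\le\frac4{h\tau_h}.
$$
Therefore
$$
\max_i(B_i-\bar B_i)^2\le\frac{Kn}r\cdot\frac4{h\tau_h}\le\frac{4r^2}{h^2}.
$$
It follows that $g_M(p)\le r/n+4r/h\le65ry$, so $\Gamma_n\le65r$.

**Lower bound.** Let $h$ attain the maximum that defines $r$. Put $\Delta=r/(8h)\le\frac18$ and $\epsilon=h/(2n)$. Call the first $k=\lfloor K/2\rfloor$ arms *strong* and the others *weak*. Arms of the same kind tie.

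In $M_1$, strong arms beat weak arms with probability $\frac34$, except that arm $1$ does so with probability $\frac34+\Delta$. For $2\le w\le k$, the model $M_w$ is the same except that arm $w$ beats weak arms with probability $\frac34+2\Delta$. Give $M_1$ mass $1-\epsilon$, and spread $\epsilon$ uniformly over the other models.

For any $p$, let $z$ be the probability of a pair containing a weak arm. Such pairs have gap at least $\frac1{16}$ in every model. Every pair has prior-averaged gap at least $\epsilon\Delta/2=r/(32n)$. Hence
$$
\mathbb E\,g_M(p)\ge\frac{z+r/n}{64}.
$$
The models $M_1$ and $M_w$ differ only when $w$ meets a weak arm. There, by $H^2\le\chi^2$, their squared Hellinger distance at age $h$ is at most $22\tau_h\Delta^2$. Since $k-1\ge K/5$ and $\tau_h\le Knh/r^3$, the average of $\rho_p(M_1,M_w)$ over $w$ is at most $2nz/(rh)+1/h$. Proposition 1(i) gives
$$
\mathbb E_{\pi\otimes\pi}\rho_p\le\frac{4z}r+\frac2n.
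$$
Thus $\Gamma_n\ge r/256$, which completes the proof of Theorem 5. ∎
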